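# Linear Transformers Cannot Beat Two-Stage Least Squares under Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Balasubramanian and Lai showed that transformers can emulate two-stage least squares (2SLS) in context. We determine how far this can be improved when the noise may be heteroskedastic, as their instrumental variable assumptions allow. Consider $p$ endogenous regressors, $q$ instruments of strength $s$, and $n$ examples, and put $\lambda=ns^2$. Among all predictors that see the context only through its Gram matrix, we prove that the minimax excess loss has order $\min\{1,p/\lambda+q^2/\lambda^2\}$, which is the rate of 2SLS. The lower bound covers every attention-only linear transformer without a causal mask, whatever its depth, width or pretraining. It also covers every bias correction computed from sample second moments. In contrast, one additional ReLU head lowers $q^2$ to $q(p+\log n)$, which is optimal among all predictors up to the logarithm. For $p=s=1$ and $q=n$, that head reduces the worst-case excess loss from a constant to $\mathcal O(\log n/n)$.

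## 1 Introduction

A pretrained transformer can solve a new regression problem from examples in its prompt (Garg et al., 2022). Much of the theory of this in-context learning (ICL) uses linear attention, which is enough to run gradient descent and its preconditioned variants (von Oswald et al., 2023; Ahn et al., 2023). For linear regression with exogenous noise, the simplification seems statistically harmless. Linear attention works with sample second moments, and least squares needs nothing else.

Liang et al. (2024) extended the theory to *endogenous* regressors. They built a looped ReLU transformer that uses instrumental variables (IV) and converges to 2SLS, and they derived an excess loss bound from the error of that estimator. Their ReLU heads come in pairs that act as linear heads, so the construction again uses only second moments.

With many instruments, however, 2SLS is badly biased. A deep linear transformer can approximate far more than 2SLS, including the classical bias corrections. This leads to the following question.

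> *Can a larger or better trained linear transformer improve on the rate of 2SLS, or does endogeneity call for nonlinear attention?*

We answer it up to absolute constants. Our contributions are as follows.

- We prove that no function of the sample second moments has a better worst-case rate than 2SLS, and we identify that rate for all $n,p,q,s$ (Theorems 2.1 and 2.2). Earlier negative results concern particular estimators.
- We deduce the minimax excess loss of linear transformers of arbitrary size (Theorem 3.1). For $q\le n$, positional encodings of dimension $k$ can reduce the term $q^2/\lambda^2$ by a factor of order at most $k$.
- We construct a ReLU transformer in the architecture of Liang et al. that is minimax optimal among all predictors up to a logarithm (Theorem 3.2). For fixed $p$, $s$ and target accuracy, it needs $\mathcal O(\sqrt{q\log q})$ examples, whereas linear transformers need $\Omega(q)$. It uses 3 heads and embedding dimension $q+2p+4$, compared with their $2p+2$ and $qp+3p+q+3$.

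### 1.1 Related works

**In-context Learning.** The ReLU architecture and the masking device that we use come from Bai et al. (2023). Vladymyrov et al. (2024) showed that every layer of a linear transformer maintains a linear model of the data, and our reduction to second moments is a version of their observation. Letey et al. (2026) studied the limits of a linear attention block on nonlinear targets. Our target is linear, and our bound holds at every depth. Balazadeh et al. (2026) used ICL with instruments to bound partially identified effects.

**Instrumental Variable Regression.** In many-instrument asymptotics (Bekker, 1994), 2SLS needs $\lambda\gg q$ for consistency. Limited information maximum likelihood (LIML) and bias-corrected 2SLS need only $\lambda\gg\sqrt q$ under homoskedasticity (Chao and Swanson, 2005). The closest results to ours show that such estimators can lose this property under heteroskedasticity (Bekker and van der Ploeg, 2005; Hausman et al., 2012). Jackknife estimators retain it (Chao et al., 2012), and Mikusheva and Sun (2022) proved that $\lambda\gg\sqrt q$ is necessary. To our knowledge, it was not known whether some other function of the second moments could match the jackknife.

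Our upper bounds adapt the split-sample and jackknife ideas of Angrist and Krueger (1995) and Angrist et al. (1999). Xia et al. (2024) gave non-asymptotic bounds for the standard IV estimator. Andrews and Mikusheva (2026) showed that 2SLS is inadmissible in a Gaussian experiment with known covariance, which is compatible with optimality up to constants.

Our lower bound also draws on the non-identifiability of the Gaussian errors-in-variables model (Reiersøl, 1950), on the $g$-prior (Zellner, 1986), and on priors that tie the design covariance to the coefficients (Cai and Guo, 2017; Verzelen and Gassiat, 2018).

*Notation:* The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|A\|_{L^r}=(\mathbb E\|A\|^r)^{1/r}$. A vector $v$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{u^\top v}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Total variation distance is $\mathrm{TV}$, the projection onto the column space of $Z$ is $P_Z$, and $\mathsf{clip}_B$ is the projection onto the ball of radius $B$.

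## 2 Instrumental Variable Regression from Second Moments

Fix integers $1\le p\le q$ and $n\ge2$, and a strength $s\in(0,1]$. A *task* $P$ is a distribution of $(z,x,y)\in\mathbb R^q\times\mathbb R^p\times\mathbb R$ with
$$y=\beta^\top x+\epsilon_1,\qquad x=\Theta^\top z+\epsilon_2 .$$
Let $\mathcal P$ be the class of tasks that satisfy the next two assumptions.

**Assumption 1** (Valid instruments). $\mathbb E[(\epsilon_1,\epsilon_2)\mid z]=0$, and all $p$ singular values of $\Theta$ lie in $[s,2s]$.

**Assumption 2** (Regularity). $\|\beta\|\le1$. The vector $z$ is 1-sub-Gaussian, with $\Sigma_z:=\mathbb E[zz^\top]\succeq I/4$. Given $z$, the vector $(\epsilon_1,\epsilon_2)$ is 4-sub-Gaussian.

The context consists of $n$ independent draws from $P$, stacked as the rows of $(Z,X,Y)$. As in Liang et al. (2024), the query is unconfounded:
$$x_{n+1}=\Theta^\top z_{n+1}+\omega,\qquad y_{n+1}=\beta^\top x_{n+1}+\epsilon .$$
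Here $z_{n+1}$ is a fresh copy of $z$, and $(\omega,\epsilon)\sim\mathcal N(0,I_{p+1})$ is independent of everything else. A predictor $f$ sees the context and $(z_{n+1},x_{n+1})$. Its excess loss is
$$\mathcal E_P(f):=\mathbb E(f-y_{n+1})^2-\mathbb E\epsilon^2=\mathbb E(f-\beta^\top x_{n+1})^2 .$$
If $f=\hat\beta^\top x_{n+1}$ with $\hat\beta$ computed from the context, then $\mathcal E_P(f)$ lies between $\mathbb E\|\hat\beta-\beta\|^2$ and five times that value. Our lower bounds therefore apply to coefficient estimation too.

**Definition 2.1** (Second-moment predictor). Let $E\in\mathbb R^{n\times k}$, $k\ge1$, be a fixed matrix of positional encodings. A *second-moment predictor* is any measurable, possibly randomized, function of $(z_{n+1},x_{n+1})$ and the Gram matrix
$$G:=[Z,X,Y,E]^\top[Z,X,Y,E].$$
The default is $k=1$ and $E=(1,\dots,1)^\top$, so that $G$ holds all first and second sample moments.

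This class contains 2SLS, ridge 2SLS, LIML and Fuller's estimator, with any tuning based on $G$. It also contains the gradient iterates implemented by Liang et al., for all learning rates and all numbers of loops. Put
$$\lambda:=ns^2,\qquad r_{\mathsf{2SLS}}:=\frac p\lambda+\frac{q^2}{\lambda^2},\qquad r_\star:=\frac p\lambda+\frac{pq}{\lambda^2}.$$

**Theorem 2.1** (Lower bound for second-moment predictors). *For all $n,p,q,s,k$ and $E$, there is a meta distribution $\pi$ on $\mathcal P$ such that every second-moment predictor satisfies*
$$\mathbb E_{P\sim\pi}\,\mathcal E_P(f)\ \ge\ c\min\Big\{1,\ r_\star+\frac{\min\{q,n\}^2}{k\lambda^2}\Big\}.\tag{1}$$
*For $k=1$, the right side is at least $c\min\{1,r_{\mathsf{2SLS}}\}$. Under the same $\pi$, every predictor satisfies $\mathbb E_\pi\mathcal E_P(f)\ge c\min\{1,r_\star\}$.*

The last term in (1) is the main result, while the bound by $r_\star$ uses standard arguments. To see the idea, take $p=1$ and let the instruments vanish on about half of the rows. We choose the prior so that the projection of $[X,Y]$ onto the instruments consists, with high probability, of independent Gaussian vectors with covariance
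$$\tau\,(1,\beta)^\top(1,\beta)+\Omega,\qquad\tau\approx\lambda/q .$$
Here $\Omega$ is the noise covariance on rows with nonzero instruments. A change of order $q/\lambda$ in $\beta$ can be cancelled by changing $\Omega$. The residuals would ordinarily expose this change. We hide it by making the opposite change on the remaining rows, since the Gram matrix records only the pooled residual covariance. The proof is in Appendix A.1.

**Theorem 2.2** (2SLS attains the bound). *Let $\hat\beta_{\mathsf{2SLS}}=(X^\top P_ZX)^{\dagger}X^\top P_ZY$, where $\dagger$ denotes the pseudoinverse. For every $P\in\mathcal P$,*
$$\mathbb E\|\mathsf{clip}_1(\hat\beta_{\mathsf{2SLS}})-\beta\|^2\le C\min\{1,r_{\mathsf{2SLS}}\}.$$

The proof is in Appendix A.2.

**Remark 2.1.** Theorem 2.1 of Liang et al. assumes bounded variables, including $\|z\|\le B_z$. Since $B_z^2\ge\operatorname{tr}\Sigma_z$, their bound is at least of order $q^2/\lambda$ when the noise has unit scale. Theorem 2.2 sharpens it to $r_{\mathsf{2SLS}}$, and (1) rules out further improvement from second moments.

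Boundedness does not avoid (1). In the hard tasks, we may clip $z$ and the noise at a large radius before forming $x$ and $y$. By symmetry the tasks remain in $\mathcal P$, and the law of the context moves arbitrarily little in total variation. These tasks satisfy Assumptions 1 and 2 of Liang et al.

**Remark 2.2.** The gap between $r_{\mathsf{2SLS}}$ and $r_\star$ needs both endogeneity and a departure from the homoskedastic Gaussian model. With exogenous, well-conditioned regressors, least squares ignores $z$ and has rate $p/n$. For jointly Gaussian data, as in the pretraining experiments of Liang et al., $G$ is a sufficient statistic.

**Remark 2.3.** For fixed $p$ and $k\le q\le n$, a suitable encoding $E$ attains (1). Thus the dependence on $k$ is sharp (Appendix B.3).

## 3 Nonlinear Attention Handles Many Instruments

### 3.1 Transformer Architecture

**Definition 3.1** (Attention layer). A layer maps tokens $h_1,\dots,h_{n+1}\in\mathbb R^D$ to
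$$\tilde h_i=h_i+\frac1{n+1}\sum_m\sum_{j\in J_m}\sigma(\langle Q_mh_i,K_mh_j\rangle)V_mh_j ,$$
where $m$ ranges over the heads. In a *ReLU layer*, $\sigma(t)=\max\{t,0\}$ and $J_m=\{1,\dots,n+1\}$, as in Liang et al. In a *linear layer*, $\sigma(t)=t$ and each $J_m$ is either $\{1,\dots,n\}$ or $\{1,\dots,n+1\}$.

**Definition 3.2** (Transformer). A ReLU or linear transformer is a composition of layers of that type. Context token $i$ is a fixed linear function of $(z_i,x_i,y_i,e_i)$, where $e_i$ is row $i$ of $E$. The query token is an affine function of $(z_{n+1},x_{n+1})$. The prediction is one coordinate of the final query token, clipped at a level $B\in[0,\infty]$.

Weights may depend on $n,p,q,s$, but not on the task.

### 3.2 Linear Transformers Have the Rate of 2SLS

**Theorem 3.1** (Minimax excess loss of linear transformers). *Every linear transformer, of any depth, embedding dimension and number of heads, is a second-moment predictor and hence obeys (1). With the default encoding,*
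$$c\min\{1,r_{\mathsf{2SLS}}\}\ \le\ \inf_{f\text{ linear transformer}}\ \sup_{P\in\mathcal P}\mathcal E_P(f)\ \le\ C\min\{1,r_{\mathsf{2SLS}}\}.$$
*The upper bound is attained with $D=q+2p+4$ by a one-head layer followed by a one-head layer looped $\lceil64\log n\rceil$ times.*

### 3.3 One More ReLU Head Reduces the Bias

All our constructions have the same form. The first layer computes
$$\hat x_i=\frac1n\sum_{j\le n}\kappa_{ij}x_j\tag{2}$$
for a symmetric kernel $\kappa$. Starting from $o_i=0$, the looped layer performs
$$o_i\leftarrow o_i+\frac\alpha n\sum_{j\le n}\langle x_i,\hat x_j\rangle(y_j-o_j),\qquad\alpha:=\frac1{4s^2},\tag{3}$$
and the prediction is read from $o_{n+1}$.

Linear attention uses $\kappa_{ij}=z_i^\top z_j$. Its bias comes from the diagonal entries, which can have order $q$, while the other entries typically have order at most $\sqrt q$. One further ReLU head caps the kernel between these scales, because $\min\{a,T\}=a-\sigma(a-T)$. This gives an approximate jackknife without telling the tokens their positions.

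**Theorem 3.2** (An optimal ReLU transformer). *There is a ReLU transformer with the default encoding and $D=q+2p+4$, consisting of a three-head layer followed by a two-head layer looped $\lceil64\log n\rceil$ times, such that*
$$\sup_{P\in\mathcal P}\mathcal E_P(f)\le C\min\Big\{1,\ \frac p\lambda+\frac{q(p+\log n)}{\lambda^2}\Big\}.\tag{4}$$
*If one more coordinate marks the two halves of the context, the bound improves to the minimax rate $C\min\{1,r_\star\}$.*

The extra coordinate does not improve the rate of linear transformers, by (1) with $k=2$. Both theorems allow $q>n$. They are proved in Appendix B.

### 3.4 Pretraining and Excess Loss

**Corollary 3.1** (Pretraining does not close the gap). *Use the default encoding, and draw $N$ pretraining prompts and a test prompt independently, with tasks from the meta distribution $\pi$ of Theorem 2.1.*

1. *For every $N$ and every training rule, a pretrained linear transformer has $\mathbb E_\pi\mathcal E_P\ge c\min\{1,r_{\mathsf{2SLS}}\}$.*
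2. *Fix the architecture and clipping level in (4), and minimize the empirical squared loss over a compact parameter set containing that construction. Then, almost surely, $\limsup_{N\to\infty}\mathbb E_\pi\mathcal E_P$ is at most the right side of (4).*

For $p=s=1$ and $q=n$, the first loss is bounded below by a constant, while the second is $\mathcal O(\log n/n)$.

## 4 Conclusion

In heteroskedastic IV regression, emulating 2SLS is minimax optimal, up to constants, for linear attention. The obstruction is that the Gram matrix loses information about which rows produced the noise, so depth and pretraining cannot remove it. The ReLU architecture of Liang et al. can nevertheless do much better than 2SLS, using one unpaired head.

The lower bound is a worst-case statement, and its hard tasks have instruments that vanish on about half of the rows. It does not cover MLP layers, normalization, softmax or causal masks. We also do not address whether gradient training finds the ReLU construction.

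## A Proofs for Section 2

Write $w_i=(x_i,y_i)\in\mathbb R^{p+1}$ and $A_\beta=[I_p,\beta]$. The reduced form of the model is
$$W:=[X,Y]=Z\Theta A_\beta+V,$$
where the rows of $V$ are copies of $v=(\epsilon_2,\epsilon_1+\beta^\top\epsilon_2)$.

We specify hard tasks through $v$. The map $v\mapsto(\epsilon_2,\epsilon_1)$ has norm at most $1+\|\beta\|$. Hence the noise conditions in Assumptions 1 and 2 hold whenever $\|\beta\|\le1/2$ and $v$, given $z$, is centered Gaussian with covariance at most $5I$.

### A.1 Proof of Theorem 2.1

We use Le Cam's two-point bound. If $h$ is uniform on $\{\pm1\}$, the observation has law $\mathbb P_h$, and $u\in\mathbb R$, then every estimator $\hat g$ satisfies
$$\mathbb E(\hat g-hu)^2\ge u^2\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).\tag{5}$$
This follows from $(\hat g-u)^2+(\hat g+u)^2\ge2u^2$.

We would like the first-stage coefficient to have the $g$-prior $\mathcal N(0,\tau(Z^\top Z)^{-1})$. But a task must be drawn before $Z$, and the rows must then be i.i.d. The first lemma obtains the $g$-prior as a posterior instead.

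**Lemma A.1** (The $g$-prior as a posterior). *Let $d\ge10^4$, $n\ge400d$ and $\tau=s^2(n-d)/d$. There are a prior $\nu$ on $\theta\in\mathbb R^d$, laws $\mu_\theta$ on $\mathbb R^d$, and a law $\mathbb Q$ of $(\theta,Z)\in\mathbb R^d\times\mathbb R^{n\times d}$ with the following properties.*

1. *On the support of $\nu$, we have $s\le\|\theta\|\le2s$ and $\mu_\theta(\{0\})\ge0.4$. Moreover, $\mu_\theta$ is 1-sub-Gaussian with covariance at least $I/3$.*
2. *Let $\mathbb P$ be the law obtained by drawing $\theta\sim\nu$ and then i.i.d. rows from $\mu_\theta$. Then $\mathrm{TV}(\mathbb P,\mathbb Q)\le0.07$.*
3. *Under $\mathbb Q$, the matrix $Z$ has rank $d$, its number $n_+$ of nonzero rows satisfies $|n_+-(n+d)/2|\le50\sqrt n$, and $\theta\mid Z\sim\mathcal N(0,\tau(Z^\top Z)^{-1})$.*

*Proof.* Put
$$\rho=\frac{\|\theta\|^2}\tau,\qquad\rho_0=\frac{2d}{n-d},\qquad n_0=\frac{n+d}2,\qquad\gamma=\frac{n_0\sqrt{1+\rho_0}}{n-n_0}.$$
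Let $\mu$ be the unit mass at $0$ plus $\gamma\,\mathcal N(0,I_d)$. Consider the $\sigma$-finite measure
$$\mathfrak m(d\theta,dZ)=d\theta\,\prod_{i=1}^ne^{-(\theta^\top z_i)^2/(2\tau)}\mu(dz_i).$$
We have $\int e^{-(\theta^\top z)^2/(2\tau)}\mathcal N(0,I_d)(dz)=(1+\rho)^{-1/2}$. This gives three conditional laws under $\mathfrak m$.

- Given $\theta$, the rows are i.i.d. with law
$$\mu_\theta:=\begin{cases}\mathcal N\big(0,(I+\theta\theta^\top/\tau)^{-1}\big)&\text{with probability }a(\rho):=\gamma/(\gamma+\sqrt{1+\rho}),\\0&\text{otherwise.}\end{cases}$$
- Given $Z$ of rank $d$, the vector $\theta$ is $\mathcal N(0,\tau(Z^\top Z)^{-1})$.
- Given $n_+>d$, the density of $\rho$ is proportional to $\rho^{d/2-1}(1+\rho)^{-n_+/2}$. This is the law of a ratio $\chi^2_d/\chi^2_{n_+-d}$ of independent variables.

Define the events
$$\mathcal S=\{|\rho/\rho_0-1|\le50/\sqrt d\},\qquad\mathcal T=\{|n_+-n_0|\le50\sqrt n\}.$$
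Both have finite positive mass, since $\mathcal S$ bounds $\theta$ and $\mathcal T$ forces $n_+>d$. Let $\mathbb P=\mathfrak m(\cdot\mid\mathcal S)$ and $\mathbb Q=\mathfrak m(\cdot\mid\mathcal T)$, and let $\nu$ be the $\theta$-marginal of $\mathbb P$. The event $\mathcal S$ depends only on $\theta$, so $\mathbb P$ has the form stated in part 2. The event $\mathcal T$ depends only on $Z$, so part 3 holds.

Next, $a(\rho_0)=n_0/n$ and $|a'|=a(1-a)/(2(1+\rho))\le1/8$. On $\mathcal S$, therefore,
$$|na(\rho)-n_0|\le\frac{50n\rho_0}{8\sqrt d}\le25\sqrt d .\tag{6}$$
In particular $a(\rho)\in[0.4,0.6]$. On $\mathcal S$ we also have $\|\theta\|^2=2s^2\rho/\rho_0\in[s^2,3s^2]$ and $\rho\le0.01$. As $\mu_\theta$ is a mixture of centered Gaussians with covariance at most $I$, part 1 follows.

Since $\mathbb P(\cdot\mid\mathcal T)=\mathbb Q(\cdot\mid\mathcal S)$,
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\mathbb P(\mathcal T^c)+\mathbb Q(\mathcal S^c).$$
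By (6) and Chebyshev's inequality for the binomial, $\mathbb P(\mathcal T^c)\le(n/4)/(25^2n)=0.0004$.

Given $n_+$ in the window $\mathcal T$, the ratio $\rho/\rho_0$ is distributed as $\xi_1/\xi_2$, where $\xi_1=\chi^2_d/d$ and $\xi_2=\chi^2_{n_+-d}/(n_0-d)$. Both variables have variance at most $2/d$. Further, $\mathbb E\xi_1=1$ and
$$|\mathbb E\xi_2-1|\le\frac{100\sqrt n}{n-d}\le\frac6{\sqrt d}.$$
If both lie within $12.5/\sqrt d$ of 1, then $\mathcal S$ holds. Chebyshev's inequality gives $\mathbb Q(\mathcal S^c)\le2/12.5^2+2/6.5^2<0.061$, which proves part 2. ∎

For $0<\delta\le1/4$ and $h=\pm1$, let
$$\Omega_h=4\begin{pmatrix}1&-h\delta\\-h\delta&1\end{pmatrix}.$$
Let $\mathsf W(m,\Omega)$ be the Wishart law of the sum of $m$ outer products of independent $\mathcal N(0,\Omega)$ vectors.

**Lemma A.2** (Pooling hides a swap). *Let $m=\min\{n_1,n_2\}\ge10$. Let $\mathbb L_h$ be the law of the sum of independent $\mathsf W(n_1,\Omega_h)$ and $\mathsf W(n_2,\Omega_{-h})$ matrices. Then*
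$$\mathrm{TV}(\mathbb L_+,\mathbb L_-)\le C\delta\,|n_1-n_2|/\sqrt m .$$

*Proof.* The density of $S\sim\mathsf W(m,\Omega_+)$ is
$$\varphi(S)\propto\det(S)^{(m-3)/2}e^{-\operatorname{tr}(\Omega_+^{-1}S)/2}$$
on the positive definite cone. Extended by zero, it is continuously differentiable on all symmetric matrices. For a unit vector $u$, the derivative of $\log\varphi$ in the direction $uu^\top$ is
$$\frac{u^\top\Omega_+^{-1}u}2\Big(\frac{m-3}\xi-1\Big),\qquad\xi:=\frac{u^\top\Omega_+^{-1}u}{u^\top S^{-1}u}.$$
Here $\xi\sim\chi^2_{m-1}$ (Muirhead, 1982, Theorem 3.2.12), so the bracket has mean zero and variance $2/(m-5)$. Decompose a fixed symmetric matrix $F$ spectrally and integrate along the segment from $0$ to $F$. This yields
$$\mathrm{TV}(S+F,S)\le C\|F\|/\sqrt m .\tag{7}$$

Take $S'\sim\mathsf W(m,\Omega_-)$ and $S''\sim\mathsf W(|n_1-n_2|,I_2)$, with $S,S',S''$ independent. Put $F_\pm=\Omega_\pm^{1/2}S''\Omega_\pm^{1/2}$. In some order, $\mathbb L_+$ and $\mathbb L_-$ are the laws of $S+S'+F_+$ and $S+S'+F_-$. Apply (7) conditionally on $(S',S'')$, and use
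$$\mathbb E\|F_+-F_-\|\le C\delta\,\mathbb E\operatorname{tr}S''=2C\delta|n_1-n_2|.\qquad∎$$

**Lemma A.3** (All predictors). *There is a meta distribution on $\mathcal P$ under which every predictor has mean excess loss at least $c\min\{1,r_\star\}$.*

*Proof.* Let $z$ be $0$ or $\mathcal N(0,I_q)$, each with probability $1/2$. Let $\beta$ be uniform on $\{\pm b/\sqrt p\}^p$, where $b\le1/2$.

When $z_{n+1}=0$, the query is $x_{n+1}=\omega$. Define $\hat\beta=\mathbb E_\omega[\omega f]$, with $f$ evaluated at that query. Bessel's inequality gives $\mathcal E_P(f)\ge\frac12\mathbb E\|\hat\beta-\beta\|^2$. Suppose the context laws at any two neighboring vertices are within $1/2$ in total variation. Then (5), applied to each coordinate, bounds the mean excess loss below by $b^2/4$. We arrange this in two ways.

*First family.* Take $\Theta=s[I_p,0]^\top$ and $v\sim\mathcal N(0,4I)$ independent of $z$. The Kullback–Leibler (KL) divergence between neighbors is $\lambda b^2/(4p)$. By Pinsker's inequality we may take $b^2=c\min\{1,p/\lambda\}$. If $q<200p$, this already has order $\min\{1,r_\star\}$.

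*Second family.* Suppose $q\ge200p$. Give $\Theta$ independent $\mathcal N(0,2s^2/q)$ entries. Let $v$ be centered Gaussian, with covariance $4I-2s^2A_\beta^\top A_\beta\succeq I$ if $z\ne0$ and covariance $4I$ otherwise. Let $P_+$ be the diagonal projection onto the nonzero rows of $Z$. Given $(Z,\beta)$, the matrix $W$ is centered Gaussian with covariance
$$4I+2s^2(ZZ^\top/q-P_+)\otimes A_\beta^\top A_\beta\ \succeq\ I .$$
For covariances $\Sigma_1,\Sigma_2\succeq I$, the symmetrized Gaussian KL divergence is
$$\tfrac12\operatorname{tr}\big[\Sigma_1^{-1}(\Sigma_1-\Sigma_2)\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\big]\le\tfrac12\|\Sigma_1-\Sigma_2\|_F^2 .$$
Neighbors satisfy $\|A_\beta^\top A_\beta-A_{\beta'}^\top A_{\beta'}\|_F^2=8b^2/p$, and $\mathbb E\|ZZ^\top/q-P_+\|_F^2\le n(n+1)/q$. Their divergence is thus at most $32\lambda^2b^2/(pq)$. With $b^2=c\min\{1,pq/\lambda^2\}$, their total variation distance is at most $1/4$.

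The singular values of $\Theta$ lie in $\sqrt2s\,[1\pm(\sqrt p+3)/\sqrt q]\subset[s,2s]$ with probability at least $1-2e^{-9/2}>0.95$ (Vershynin, 2012, Corollary 5.35). Conditioning on this event puts the tasks in $\mathcal P$ and raises the distance by at most $0.1$. An equal mixture of the two families proves the lemma. ∎

**Proof of Theorem 2.1.** Let $d=\min\{q-p+1,\lfloor n/400\rfloor\}$. If $q\ge2p$, then $d+1\ge\min\{q,n\}/400$. Consequently, if $q<2p$ or $d<\max\{k,10^4\}$, then $\min\{q,n\}^2/k\lesssim pq$, and Lemma A.3 suffices.

Otherwise $d\ge\max\{k,10^4\}$ and $d\ge c\min\{q,n\}$. We construct a meta distribution that forces loss $c\min\{1,d^2/(k\lambda^2)\}$ on second-moment predictors. Mixing it equally with that of Lemma A.3 proves both bounds. The statement for $k=1$ follows because $n^2/\lambda^2\ge1$.

*Step 1: the tasks.* We first use one regressor and $d$ instruments. Take $\tau$ from Lemma A.1. For a small absolute constant $\delta_0\le1/4$, set
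$$\delta=\min\{\delta_0/\sqrt k,\ \tau/8\},\qquad b=4\delta/\tau\le1/2 .$$
Draw $h$ uniformly from $\{\pm1\}$ and, independently, $\theta\sim\nu$. The task has $\Theta=\theta$, $\beta=hb$, $z\sim\mu_\theta$, and
$$v\mid z\sim\begin{cases}\mathcal N(0,\Omega_h),&z\ne0,\\\mathcal N(0,\Omega_{-h}),&z=0.\end{cases}$$
Put $u_h=(1,hb)^\top$. Since $\tau b=4\delta$, the matrix
$$\tau u_hu_h^\top+\Omega_h=\operatorname{diag}(\tau+4,\ \tau b^2+4)=:\Psi\tag{8}$$
does not depend on $h$.

*Step 2: the law of the data.* Replace $\mathbb P$ by $\mathbb Q$, keeping the conditional law of $W$ given $(h,\theta,Z)$. This changes each of the two context laws by at most $0.07$ in total variation. The law of $Z$ does not depend on $h$, and now $Z\theta\mid Z\sim\mathcal N(0,\tau P_Z)$.

The range of $P_Z$ lies in that of $P_+$. By (8), given $Z$ and $h$, the matrix $W=Z\theta u_h^\top+V$ is centered Gaussian with covariance
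$$P_Z\otimes\Psi+(P_+-P_Z)\otimes\Omega_h+(I-P_+)\otimes\Omega_{-h}.\tag{9}$$

Choose an orthonormal basis of $\mathbb R^n$ adapted to these three projections, as a function of $Z$ alone. In the second range, let the span of the first $k$ basis vectors contain the columns of $(P_+-P_Z)E$. In the third range, do the same for $(I-P_+)E$. In this basis, the rows of $W$ are independent. Given $Z$, the Gram matrix is a function of three independent objects:

- the $d$ rows in the first range, each with law $\mathcal N(0,\Psi)$;
- the $2k$ distinguished rows, of which $k$ have covariance $\Omega_h$ and $k$ have covariance $\Omega_{-h}$;
- the sum of the outer products of the remaining rows, whose law is $\mathbb L_h$ with $n_1=n_+-d-k$ and $n_2=n-n_+-k$.

Indeed, $Z^\top W$ uses only the first object, $E^\top W$ uses the first two, and $W^\top W$ is the sum of all the outer products.

*Step 3: comparing the hypotheses.* The first object has the same law for both values of $h$.

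Each distinguished row contributes KL divergence $2\delta^2/(1-\delta^2)$. By Pinsker's inequality, the second object contributes at most $2\delta\sqrt k$ in total variation.

For the third object, part 3 of Lemma A.1 gives
$$|n_1-n_2|=|2n_+-n-d|\le100\sqrt n,\qquad\min\{n_1,n_2\}\ge\frac{n-d}2-50\sqrt n-k\ge\frac n4 .$$
Lemma A.2 bounds its contribution by $C\delta$.

Returning to $\mathbb P$, the two laws of $G$ are at distance at most
$$0.14+2\delta\sqrt k+C\delta\le1/2,\tag{10}$$
provided $\delta_0$ is small enough.

*Step 4: the remaining coordinates.* Append $q-d\ge p-1$ independent standard Gaussian instruments. For $j=2,\dots,p$, let regressor $j$ be $s$ times instrument $d+j-1$ plus independent standard Gaussian noise, and set $\beta_j=0$. By part 1 of Lemma A.1, the task lies in $\mathcal P$.

Let $F$ collect the new columns, and let $H$ collect the old ones, including $E$. The matrix $F$ is independent of $(h,\theta,H)$, and its law is invariant under left multiplication by orthogonal matrices. So the conditional law of $(H^\top F,F^\top F)$ depends only on $H^\top H$. Hence (10) also holds for the full Gram matrix.

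*Step 5: the query.* For every task, the first $d$ instruments of the query vanish with probability at least $0.4$. Given this event, the query has a fixed law, independent of $(h,\theta)$ and the context, and $\beta^\top x_{n+1}=hb\omega_1$. Applying (5) conditionally on the query gives
$$\mathbb E_\pi\mathcal E_P(f)\ge0.4\cdot b^2\,\mathbb E\omega_1^2\cdot\tfrac12=0.2\,b^2 .$$
Finally, $b=\min\{4\delta_0/(\tau\sqrt k),1/2\}$ and $\tau\le\lambda/d$. Thus $b^2\ge c\min\{1,d^2/(k\lambda^2)\}$. ∎

### A.2 Proof of Theorem 2.2

We use the standard covariance bound (Vershynin, 2012, Remark 5.40). For $m$ i.i.d. $C$-sub-Gaussian vectors in $\mathbb R^\ell$, the sample second-moment matrix satisfies
$$\|\hat\Sigma-\Sigma\|\lesssim\sqrt{(\ell+t)/m}+(\ell+t)/m\tag{11}$$
with probability at least $1-2e^{-t}$, for every $t\ge0$.

**Lemma A.4** (Cross moments). *Let $(a_i,b_i)\in\mathbb R^{\ell_1}\times\mathbb R^{\ell_2}$, $i\le m$, be i.i.d. pairs of $C$-sub-Gaussian vectors, with $\ell_2\lesssim\min\{\ell_1,m\}$. Then*
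$$\Big\|\frac1m\sum_ia_ib_i^\top-\mathbb E[a_1b_1^\top]\Big\|_{L^8}\lesssim\sqrt{\ell_1/m}.$$

*Proof.* If $\ell_1\le m$, apply (11) to the concatenated vectors and integrate the tail. If $\ell_1>m$, use $\|\mathbb E[a_1b_1^\top]\|\lesssim1$ and
$$\Big\|\frac1m\sum_ia_ib_i^\top\Big\|\le\|\hat\Sigma_a\|^{1/2}\|\hat\Sigma_b\|^{1/2}.$$
By (11), $\|\hat\Sigma_a\|_{L^8}\lesssim\ell_1/m$ and $\|\hat\Sigma_b\|_{L^8}\lesssim1$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 2.2.** The clipped error is at most 2, and $q/\lambda\ge q/n$. We may therefore assume that $q/n$ is below a small constant. By (11), the event $\mathcal A=\{\hat\Sigma_z\succeq I/8\}$ then fails with probability at most $2e^{-cn}\lesssim r_{\mathsf{2SLS}}$.

Put $\Pi=\Theta A_\beta$ and $F=Z^\top V/n$, so that $\|\Pi\|\le3s$ and $\mathbb EF=0$. On $\mathcal A$,
$$\tfrac1nW^\top P_ZW-\Pi^\top\Sigma_z\Pi=\Pi^\top(\hat\Sigma_z-\Sigma_z)\Pi+\Pi^\top F+F^\top\Pi+F^\top\hat\Sigma_z^{-1}F .$$
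Write $s^2\Delta$ for the norm of the left side. By Lemma A.4, the first three terms on the right have $L^2$ norm $\lesssim s\sqrt{p/n}$, and $\|F\|_{L^4}^2\lesssim q/n$. Hence $\mathbb E[\Delta^2\mathbf 1_{\mathcal A}]\lesssim r_{\mathsf{2SLS}}$.

The first $p$ rows of $\Pi^\top\Sigma_z\Pi$ are $[M_0,M_0\beta]$, where $M_0=\Theta^\top\Sigma_z\Theta\succeq s^2I/4$. On $\mathcal A\cap\{\Delta\le1/8\}$, it follows that
$$X^\top P_ZX/n\succeq s^2I/8,\qquad\|X^\top P_Z(Y-X\beta)/n\|\le\sqrt2s^2\Delta .$$
Thus $\|\hat\beta_{\mathsf{2SLS}}-\beta\|\le8\sqrt2\Delta$ on this event, and clipping cannot increase the error. By Markov's inequality, the complement has probability $\lesssim r_{\mathsf{2SLS}}$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Let $\Gamma=\mathbb E[zw^\top]=\Sigma_z\Theta A_\beta$ and $U=\Gamma^\top\Gamma$. Then $\|\Gamma\|\le3s$. The first $p$ rows of $U$ are $[M,M\beta]$, where
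$$\frac{s^2}{16}I\preceq M:=\Theta^\top\Sigma_z^2\Theta\preceq4s^2I .$$

**Lemma B.1** (From moments to predictions). *Let $r\in[1/n,1]$. Let a matrix $\hat U$ and an event $\mathcal A$ depend only on the context, and put $\Delta=\|\hat U-U\|/s^2$. Suppose that*
$$\mathbb P(\mathcal A^c)\lesssim r^2,\qquad\mathbb E[\Delta^4\mathbf 1_{\mathcal A}]\lesssim r^2 .$$
*Let $[\hat M,\hat m]$ be the first $p$ rows of $\hat U$, and define*
$$\beta^{(0)}=0,\qquad\beta^{(l+1)}=\beta^{(l)}+\alpha(\hat m-\hat M\beta^{(l)}).$$
*Set $L=\lceil64\log n\rceil$ and $B=r^{-1/2}$. If $|f|\le B$, and $f=\mathsf{clip}_B(x_{n+1}^\top\beta^{(L)})$ with probability at least $1-n^{-2}$, then $\mathcal E_P(f)\lesssim r$.*

*Proof.* By Markov's inequality, the event $\mathcal G=\mathcal A\cap\{\Delta\le1/32\}$ fails with probability $\lesssim r^2$. On $\mathcal G$ we have $\|I-\alpha\hat M\|\le1-1/128$ and $\|\hat m-\hat M\beta\|\le\sqrt2s^2\Delta$. The recursion
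$$\beta^{(l+1)}-\beta=(I-\alpha\hat M)(\beta^{(l)}-\beta)+\alpha(\hat m-\hat M\beta)$$
then gives $\|\beta^{(L)}-\beta\|\le n^{-1/2}+46\Delta$.

Let $\eta=\beta^\top x_{n+1}$, so that $\mathbb E\eta^4\lesssim1$. The query is independent of the context, and $x_{n+1}$ has covariance at most $5I$. Therefore
$$\mathbb E(f-\mathsf{clip}_B\eta)^2\le5\,\mathbb E\big[\|\beta^{(L)}-\beta\|^2\mathbf 1_{\mathcal G}\big]+4B^2\big(\mathbb P(\mathcal G^c)+n^{-2}\big)\lesssim r .$$
Finally, $\mathbb E(\mathsf{clip}_B\eta-\eta)^2\le\mathbb E\eta^4/B^2\lesssim r$. ∎

For a symmetric kernel $\kappa$, define
$$\hat U_\kappa=\frac1{n^2}\sum_{i,j\le n}\kappa_{ij}w_iw_j^\top .$$
With $\hat x_j$ as in (2), its first $p$ rows are $\frac1n\sum_{j\le n}\hat x_jw_j^\top$. By induction, $l$ steps of (3) produce $o_i=x_i^\top\beta^{(l)}$ for all $i\le n+1$. Thus (2) and (3) implement the iteration of Lemma B.1 with $\hat U=\hat U_\kappa$.

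The zero predictor has excess loss at most 5. In all upper bounds we may therefore assume that the claimed rate $r$ is at most 1. Since $r\ge p/\lambda$, this gives $p\le n$ and $r\ge1/n$.

For $\mathcal I\subset\{1,\dots,n\}$ with $|\mathcal I|\ge n/3$, put $\hat\Gamma_{\mathcal I}=|\mathcal I|^{-1}\sum_{i\in\mathcal I}z_iw_i^\top$. For every fixed $F\in\mathbb R^{q\times(p+1)}$, Lemma A.4 gives
$$\|\hat\Gamma_{\mathcal I}-\Gamma\|_{L^8}\lesssim\sqrt{q/n},\qquad\|F^\top(\hat\Gamma_{\mathcal I}-\Gamma)\|_{L^8}\lesssim\|F\|\sqrt{p/n}.\tag{12}$$

**Proof of Theorem 3.1.** A linear layer multiplies every token by the same matrix
$$I+\frac1{n+1}\sum_mV_m\Big(\sum_{j\in J_m}h_jh_j^\top\Big)K_m^\top Q_m .$$
Hence the pair $\big(\sum_{j\le n}h_jh_j^\top,\ h_{n+1}\big)$ after a layer is a function of the same pair before it. Initially, this pair is determined by $G$ and the query. So the transformer is a second-moment predictor, and Theorem 2.1 applies.

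For the upper bound, let $t_i=\mathbf 1\{i\le n\}$ and use the tokens
$$h_i=(z_i,\ x_i,\ t_iy_i,\ \hat x_i,\ o_i,\ 1,\ t_i)\in\mathbb R^{q+2p+4},$$
with $\hat x_i$ and $o_i$ initially zero. The first layer has score $z_i^\top z_j$ and writes the value $\frac{n+1}nx_j$ to the $\hat x$ coordinates. The looped layer has score $\langle x_i,\hat x_j\rangle$ and writes $\frac{n+1}n\alpha(y_j-o_j)$ to the $o$ coordinate. Both attend to $j\le n$.

This realizes (2) and (3) with $\kappa_{ij}=z_i^\top z_j$. Then $\hat U_\kappa=\hat\Gamma^\top\hat\Gamma$, where $\hat\Gamma$ uses the whole context. By (12),
$$\|\hat U_\kappa-U\|_{L^4}\le2\|\Gamma^\top(\hat\Gamma-\Gamma)\|_{L^4}+\|\hat\Gamma-\Gamma\|_{L^8}^2\lesssim s\sqrt{\frac pn}+\frac qn\lesssim s^2\sqrt{r_{\mathsf{2SLS}}}.$$
Lemma B.1 completes the proof. ∎

### B.2 Proofs of Theorem 3.2 and Corollary 3.1

**Proof of Theorem 3.2.** We analyze two kernels and then implement them.

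*Step 1: the split kernel.* Partition the context into sets $\mathcal I,\mathcal J$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$. Let
$$\kappa_{ij}=\frac{n^2}{2|\mathcal I||\mathcal J|}\,z_i^\top z_j\,\mathbf 1\{i,j\text{ lie in different parts}\}.$$
Then $\hat U_\kappa$ is the symmetric part of $\hat\Gamma_{\mathcal I}^\top\hat\Gamma_{\mathcal J}$, and
$$\hat\Gamma_{\mathcal I}^\top\hat\Gamma_{\mathcal J}-U=\hat\Gamma_{\mathcal I}^\top(\hat\Gamma_{\mathcal J}-\Gamma)+(\hat\Gamma_{\mathcal I}-\Gamma)^\top\Gamma .$$
Apply (12), conditioning on the rows in $\mathcal I$ for the first term. We obtain
$$\|\hat\Gamma_{\mathcal I}^\top\hat\Gamma_{\mathcal J}-U\|_{L^4}\lesssim\big(s+\sqrt{q/n}\big)\sqrt{p/n}\lesssim s^2\sqrt{r_\star}.\tag{13}$$
So the moment conditions of Lemma B.1 hold with $r=r_\star$.

*Step 2: the capped kernel.* If $q<\log n$, the kernel $z_i^\top z_j$ already has the rate in (4). Suppose $q\ge\log n$, and let
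$$\kappa_{ij}=\frac n{n-1}\min\{z_i^\top z_j,\ T\},\qquad T=C_1\sqrt{q\log n}.$$
By (11) with $m=1$, we have $\|z_i\|^2\le Cq$ with probability at least $1-2n^{-4}$. For $j\ne i$, sub-Gaussianity gives $\mathbb P(z_i^\top z_j>T\mid z_i)\le\exp(-T^2/(2\|z_i\|^2))$. For a large absolute constant $C_1$, a union bound shows that
$$\mathcal A=\{z_i^\top z_j\le T\text{ for all distinct }i,j\le n\}$$
fails with probability $\lesssim n^{-2}$. On $\mathcal A$,
$$\hat U_\kappa=\underbrace{\frac1{n(n-1)}\sum_{i\ne j}(z_i^\top z_j)w_iw_j^\top}_{=:\ \hat U_{\mathrm{jack}}}+\frac1{n(n-1)}\sum_i\min\{\|z_i\|^2,T\}\,w_iw_i^\top .$$

The matrix $\hat U_{\mathrm{jack}}$ is the average of $\hat\Gamma_{\mathcal I}^\top\hat\Gamma_{\mathcal J}$ over all partitions of the given sizes. By Minkowski's inequality, it obeys the bound in (13).

The second matrix is positive semidefinite and at most $\frac T{n-1}\cdot\frac1n\sum_iw_iw_i^\top$. By (11) and $p\le n$, its $L^4$ norm is
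$$\lesssim T/n\lesssim s^2\sqrt{q\log n}/\lambda .$$
So the moment conditions of Lemma B.1 hold with $r=r_\star+q\log n/\lambda^2$.

*Step 3: the ReLU heads.* Use the tokens of Appendix B.1. Replace each linear head, whose score is $a_{ij}$, by two ReLU heads with opposite values and with scores
$$a_{ij}-R(1-t_j),\qquad-a_{ij}-R(1-t_j).$$
Their combined weight is $a_{ij}$ for $j\le n$. It is zero for $j=n+1$ whenever $|a_{i,n+1}|\le R$.

For the capped kernel, add a third head to the first layer. It has score $z_i^\top z_j-T-R(1-t_j)$ and the same value as the second head. The combined weight for $j\le n$ becomes $\min\{z_i^\top z_j,T\}$.

For the split kernel, add instead a coordinate $g_i$ equal to $1$ on $\mathcal I$, to $-1$ on $\mathcal J$, and to $0$ at the query. Subtract $R(1+g_ig_j)$ from both first-layer scores. This removes pairs in the same part whenever $|z_i^\top z_j|\le R$, and leaves pairs in different parts unchanged.

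Every score above is bilinear in $(h_i,h_j)$, so it has the form $\langle Qh_i,Kh_j\rangle$. The scalar prefactors of the kernels are absorbed into the values.

It remains to choose $R$. By (11) with $m=1$ and a union bound, with probability at least $1-n^{-2}$ all the norms $\|z_i\|,\|x_i\|$, $i\le n+1$, are at most $H_0:=C\sqrt{q+\log n}$. On this event, $\|\hat x_i\|\lesssim H_0^3$, and all scores before the offsets have absolute value $\lesssim H_0^4$. Taking $R=C(q+\log n)^2$ with $C$ large makes every mask exact there. The network then computes (2) on the context tokens and (3) on all tokens. Lemma B.1 gives both claims. ∎

**Proof of Corollary 3.1.** For part 1, condition on the pretraining data and apply Theorem 3.1. For part 2, the loss on one prompt is continuous in the weights and is bounded by the integrable variable $(|y_{n+1}|+B)^2$. The uniform strong law of large numbers therefore holds on the compact parameter set. So the population loss of the empirical minimizer converges almost surely to the minimum over that set, which Theorem 3.2 bounds. ∎

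### B.3 Proof of Remark 2.3

Here constants may depend on $p$. Let the columns of $E$ be the first $k$ standard basis vectors, so that $G$ determines the first $k$ observations. Then
$$\hat U=\frac n{n-1}\hat\Gamma^\top\hat\Gamma-\frac1{(n-1)k}\sum_{i\le k}\|z_i\|^2w_iw_i^\top$$
is a function of $G$.

The matrix $(n-1)(\hat U-\hat U_{\mathrm{jack}})$ is the difference between the averages of $\|z_i\|^2w_iw_i^\top$ over $i\le n$ and over $i\le k$. Each entry of a summand has $L^4$ norm $\lesssim q$. Center both averages at their common mean and expand fourth moments. This gives
$$\|\hat U-\hat U_{\mathrm{jack}}\|_{L^4}\lesssim\frac q{n\sqrt k}.$$
Together with (13), Lemma B.1 yields a second-moment predictor with excess loss $\lesssim\min\{1,\ r_\star+q^2/(k\lambda^2)\}$, which matches (1). ∎
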